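\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsmath,cite}

\def\eqdef{:=}
\def\KL{\mathrm{KL}}
\def\TV{\mathrm{TV}}
\def\Rao{\mathrm{Rao}}
\def\sign{\mathrm{sign}}
\def\Re{\mathrm{Re}\,}
\def\dd{\mathrm{d}}
\def\dmu{\mathrm{d}\mu}
\def\dnu{\mathrm{d}\nu}
\def\calX{\mathcal{X}}
\def\calM{\mathcal{M}}
\def\calP{\mathcal{P}}
\def\bbR{\mathbb{R}}
\def\eps{\epsilon}
\def\inner#1#2{\langle {#1},{#2}\rangle}
\newenvironment{proof}{\noindent {Proof:}}{\hfill$\square$\medskip}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{On Bregman divergences between $w$-mixtures:\\ A classification of the $f$-divergences and their monotone transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study divergences between $w$-mixtures, that is, finite mixtures in which only the weights vary.
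Nielsen and Nock showed that the Kullback-Leibler (KL) divergence between $w$-mixtures is a Bregman divergence.
We strengthen this theorem to a necessary and sufficient condition which holds on each individual mixture family.
We consider all the divergences $h(I_f)$, where $I_f$ is an $f$-divergence and $h$ is smooth with $h'>0$.
We prove that $h(I_f)$ is a Bregman divergence in some coordinate system, even locally, if and only if it is a multiple of the KL divergence or of the reverse KL divergence, with exactly one exception:
the squared Fisher-Rao distance on two-component families whose likelihood ratio takes only two values other than $1$.
The components are arbitrary, and no smoothness is required of $f$, of the Bregman generator, or of the coordinates.
For analytic $h$ we also recover the pair $(h,f)$.
In particular, the Jensen-Shannon, Jeffreys, Hellinger and R\'enyi divergences are Bregman divergences on no mixture family.
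Finally, we apply the classification to the aggregation of $w$-mixtures, and we describe the statistical models on which the KL divergence has Bregman form.
\end{abstract}

\noindent Keywords:
Mixture family; Bregman divergence; $f$-divergence; R\'enyi divergence; Fisher information; Fisher-Rao distance; Mellin transform; model aggregation.

\section{Introduction}

Let $p_0,\ldots,p_{k-1}$ be $k\geq 2$ linearly independent probability densities on a measure space $(\calX,\mu)$, and let $D\eqdef k-1$.
Their {\em $w$-mixtures} are the densities
$$
m_\eta\eqdef p_0+\sum_{i=1}^D\eta_i(p_i-p_0),\qquad
\eta\in H^\circ\eqdef\Big\{\eta\in\bbR^D\ :\ \eta_i>0,\ \sum_i\eta_i<1\Big\}.
$$
They form a {\em mixture family} $\calM$ of order $D$.
Gaussian mixture models with fixed components ($w$-GMMs) are the standard example.

The main theorem of Nielsen and Nock~\cite[Theorem~1]{NN} (see also~\cite{Amari2016}) is the identity
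\begin{equation}\label{eq:NN}
\KL(m_\eta:m_{\eta'})=B_{F^*}(\eta:\eta')\eqdef F^*(\eta)-F^*(\eta')-\inner{\eta-\eta'}{\nabla F^*(\eta')},
\end{equation}
where $F^*(\eta)\eqdef\int m_\eta\log m_\eta\,\dmu$.
Thanks to it, KL barycenters of $w$-mixtures are computed by averaging the weights.

In this work, we determine which statistical divergences satisfy an identity of this kind, and on which mixture families.
The reverse KL divergence does so only after a change of coordinates.
We therefore allow arbitrary coordinates, through the following definition:

\begin{definition}[Bregman form]\label{def:form}
A function $B(\cdot:\cdot)$ on $U\times U$ has {\em Bregman form of order $D$} when there are maps $A,A^*:U\to\bbR$ and $\phi,\theta:U\to\bbR^D$ such that
\begin{equation}\label{eq:form}
B(\eta:\eta')=A(\eta)+A^*(\eta')-\inner{\phi(\eta)}{\theta(\eta')},\qquad\forall\eta,\eta'\in U.
\end{equation}
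\end{definition}

Nothing is assumed of these four maps, not even measurability.
Any Bregman divergence $B_F(\phi(\eta):\phi(\eta'))$ in any $D$-dimensional coordinate system $\phi$ has this form, with $\theta=\nabla F\circ\phi$.

The closest prior results concern the set of {\em all} distributions on a finite alphabet:

\begin{itemize}
\item Csisz\'ar~\cite{Csiszar1991} and Harremo\"es and Tishby~\cite{HT} singled out the KL divergence as the intersection of the Bregman class with the class of $f$-divergences.
Jiao et al.~\cite[Theorem~5]{Jiao} proved this for every alphabet size, without assuming decomposability.
The coordinates there are the probabilities.

\item Amari~\cite{Amari2009,Amari2016} allowed coordinatewise changes of variables.
Among decomposable divergences, he obtained the $\alpha$-divergences on positive arrays, and the two KL divergences on probability simplices with at least three letters.

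\item Nielsen~\cite{Curved} studied the $\alpha$-divergences on the simplex as Bregman divergences restricted to a curved subset of a space with one more dimension.
\end{itemize}

A Bregman identity on one mixture family, say the mixtures of two given Gaussians, does not supply the hypothesis of these uniqueness theorems.
We settle the problem on every mixture family, on every open convex set of weights, in all coordinates, and for a class that also contains the R\'enyi and Bhattacharyya divergences.
The answer is Theorem~\ref{thm:main}: the two KL divergences, and one exceptional case.
The categorical family is the special case of Dirac components.

We proceed as follows.
In \S\ref{sec:tools}, we study the Fisher information and the $f$-divergences along a line of $w$-mixtures.
The classification is proved in \S\ref{sec:class}, where it is also applied to aggregation.
In \S\ref{sec:limits}, we test its hypotheses and consider models other than mixtures.
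Appendix~\ref{sec:app} contains a Taylor computation that is needed only when the transform $h$ is nonlinear.

\section{Fisher information and $f$-divergences of $w$-mixtures}\label{sec:tools}

\subsection{$(h,f)$-Divergences: Definition and conventions}\label{sec:conv}

Throughout, $U$ is a nonempty open convex subset of $H^\circ$.
Let $f:(0,\infty)\to\bbR$ be convex, with $f(1)=0$, and not affine on any neighborhood of $1$.
We write
$$
I_f(\eta:\eta')\eqdef\int m_\eta\, f\left(\frac{m_{\eta'}}{m_\eta}\right)\dmu,
$$
and we use the same notation for any continuous function in place of $f$.
Let $h$ be $C^\infty$ on an open interval containing $I_f(U\times U)$, with $h(0)=0$ and $h'>0$.
Then
$$
B(\eta:\eta')\eqdef h(I_f(\eta:\eta'))
$$
is called an {\em $(h,f)$-divergence}~\cite{Menendez}.
We put $\Psi\eqdef h^{-1}$.

These quantities do not depend on the base measure.
Replacing $\mu$ by $(\sum_ip_i)\mu$, we assume that $\mu$ is finite and $\sum_ip_i=1$.
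Then $m_\eta(x)$ lies between the smallest mixture weight and $1$.
So $I_f$ is finite and continuous, and $F^*$ is finite and smooth, with no condition on the components.
The Fisher information matrix is $g\eqdef\nabla^2F^*\succ0$.

The {\em trivial modifications} of $(h,f)$ are the addition of a multiple of $u-1$ to $f$, and the replacement of $(h,f)$ by $(Ch(\cdot/C'),C'f)$ with $C,C'>0$.
They change $B$ by a positive factor at most.
By subtracting a supporting line, we always assume $f\geq0$.
Then $f$ is positive on $(0,1)$ or on $(1,\infty)$.
Since $m_{\eta'}-m_\eta$ takes both signs when $\eta\neq\eta'$, we have $B>0$ off the diagonal.

The divergence depends only on the values of $f$ on the {\em ratio range}
$$
R(U)\eqdef\bigcup_{\eta,\eta'\in U}\left[\mathop{\mathrm{ess\,inf}}\frac{m_{\eta'}}{m_\eta},\ \mathop{\mathrm{ess\,sup}}\frac{m_{\eta'}}{m_\eta}\right],
$$
which is an interval with $1$ in its interior.

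\subsection{Fisher information along a line}\label{sec:line}

Fix $\eta\in U$ and $v\in\bbR^D\setminus\{0\}$.
Let $q\eqdef\sum_iv_i(p_i-p_0)$.
Along the line $a\mapsto\eta+av$, we write $m_a\eqdef m_\eta+aq$ for the density, $E_a$ for the expectation, and $S_a\eqdef q/m_a$ for the score.
We also write $I_f(a:b)$ and $B(a:b)$ for the divergences between points of the line.
Thus
\begin{equation}\label{eq:score}
I_f(a:a+\tau)=E_a[f(1+\tau S_a)].
\end{equation}

The score $S_0$ is bounded and takes both signs.
Let $\nu$ be the image of the finite measure $|q|\dmu$ under $-1/S_0$, and let $(t_-,t_+)$ be the component of $0$ in the complement of the support of $\nu$.
This interval is bounded, and it contains every $a$ with $\eta+av\in H^\circ$.
For $a\in(t_-,t_+)$, the function $m_a$ is a positive density, and the essential extrema of $S_a$ are $-1/(t_+-a)$ and $1/(a-t_-)$.
The Fisher information of the line is
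\begin{equation}\label{eq:gamma}
\gamma(a)\eqdef E_a[S_a^2]=\int\frac{\dnu(t)}{|t-a|},\qquad\mbox{with}\qquad\gamma^{(n)}(a)=(-1)^nn!\,E_a[S_a^{n+2}].
\end{equation}

So $\gamma$ is the restriction to $(t_-,t_+)$ of the Cauchy transform of $\sign(t)\dnu(t)$.
By Stieltjes inversion, the singularities of that transform are exactly the support of $\nu$.
In particular:
\begin{equation}\label{eq:sing}
\mbox{$\gamma$ is analytic on $(t_-,t_+)$, and extends analytically across neither endpoint.}
\end{equation}

\begin{lemma}[Differential equations for the Fisher information]\label{lem:fisher}
Let $P\eqdef\gamma'/\gamma$.
\begin{enumerate}
\item[(a)] We have $P'\geq P^2+2\gamma$, and $P/\sqrt\gamma$ is strictly increasing.
\item[(b)] Suppose that $P'=\rho P^2+\lambda\gamma$ on an interval, with $\rho$ and $\lambda$ constant.
Then $\lambda\geq2$ and $\rho\geq1$.
If $\rho=1$, then
$$
\lambda\gamma(a)=\frac{2}{(a-t_-)(t_+-a)},
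$$
and $S_0$ takes (a.e.) exactly two values other than $0$.
\item[(c)] For $n\geq2$, the function $\gamma^n$ is not a constant multiple of $\gamma^{(2n-2)}$ on any interval.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Bessel's inequality in $L^2(m_a)$ to $S_a^2$ and the orthogonal functions $1$ and $S_a$.
By Eq.~\ref{eq:gamma} it reads $\gamma''/2\geq\gamma^2+\gamma'^2/\gamma$, which is the first claim.
Then $(P/\sqrt\gamma)'=(P'-P^2/2)/\sqrt\gamma>0$.

(b) The equation holds on $(t_-,t_+)$ by analyticity.
If the increasing function $P$ were bounded near $t_+$, then $P$ and $\gamma$ would have finite limits there.
The analytic system $\gamma'=P\gamma$, $P'=\rho P^2+\lambda\gamma$ would continue $\gamma$ across $t_+$, contrary to (\ref{eq:sing}).
The same holds at $t_-$, so $P\to\pm\infty$ at $t_\pm$.
By (a),
$$
(1-\rho)P^2\leq(\lambda-2)\gamma .
$$
At the zero of $P$ this gives $\lambda\geq2$.
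Suppose that $\rho<1$.
Since $\gamma=O(1/(t_+-a))$, the inequality makes $P$ integrable near $t_+$.
Then $\gamma$ is bounded there, and hence so is $P$, a contradiction.

If $\rho=1$, then $(1/\gamma)''=(P^2-P')/\gamma=-\lambda$.
So $1/\gamma$ is a quadratic polynomial, and it vanishes at $t_\pm$ because $P$ is unbounded there.
The singularities of $\gamma$ now show that the support of $\nu$ is $\{t_-,t_+\}$.

(c) Both functions are positive, so otherwise $\gamma^{(2n-2)}=C\gamma^n$ on $(t_-,t_+)$.
By Jensen's inequality,
$$
\frac{\gamma^{(2n-2)}(a)}{(2n-2)!}=\int\frac{\dnu(t)}{|t-a|^{2n-1}}\geq\frac{\gamma(a)^{2n-1}}{\nu(\bbR)^{2n-2}}.
$$
Hence $\gamma$ is bounded, and so is $\gamma^{(2n-2)}$.
All the lower derivatives then have limits at $t_+$, and the equation continues $\gamma$ across $t_+$, contrary to (\ref{eq:sing}).
\end{proof}

\subsection{Taylor expansions for non-smooth generators}

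When $f$ is smooth, Eq.~\ref{eq:score} expands $I_f$ in the moments of the score.
We need the same expansion when only $I_f$ is known to be smooth.
We use the classical correspondence between asymptotic expansions and poles of Mellin transforms~\cite{FGD}.
Let $\eps_+(s)\eqdef1$ and $\eps_-(s)\eqdef\sign(s)$, and define
$$
M_\pm(a,z)\eqdef E_a\left[\eps_\pm(S_a)|S_a|^z\right]=\int\eps_\pm(q)|q|^zm_a^{1-z}\dmu,
$$
with $0^z=0$.
These functions are holomorphic for $\Re z>0$.

\begin{lemma}[No common zeros]\label{lem:zeros}
If $\Re z>1$, neither $M_+(\cdot,z)$ nor $M_-(\cdot,z)$ vanishes identically on an interval.
\end{lemma}

\begin{proof}
The $n$-th derivative in $a$ is $E_a[\eps_\pm(S_a)|S_a|^zS_a^n]$ times the nonzero factor $\prod_{j=0}^{n-1}(1-z-j)$.
If all the derivatives vanish at $a$, then the law of $S_a$ multiplied by $\eps_\pm(s)|s|^z$ is a compactly supported complex measure with zero moments.
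It is therefore zero, which means that $S_a=0$ a.e., a contradiction.
\end{proof}

Let $e$ be continuous on $(0,\infty)$ with $e(1+s)=O(s^2)$ as $s\to0$.
Put $e_\pm(s)\eqdef\frac12(e(1+s)\pm e(1-s))$ for $0\leq s\leq\frac12$, and $e_\pm(s)\eqdef0$ for $s>\frac12$.
Then
\begin{equation}\label{eq:parity}
E_a\left[\eps_\pm(S_a)\,e_\pm(\tau|S_a|)\right]=\tfrac12\big(I_e(a:a+\tau)\pm I_e(a:a-\tau)\big)
\end{equation}
for all small $\tau>0$, locally uniformly in $a$.

\begin{lemma}[Expansion in the moments of the score]\label{lem:taylor}
Suppose that $I_f$ is $C^\infty$ on $U\times U$.
Then $f(1+s)=O(s^2)$, and there are constants $c_n$, the same for all lines and all points of $U$, such that the Taylor series of $\tau\mapsto I_f(a:a+\tau)$ is
$$
\sum_{n\geq2}c_nE_a[S_a^n]\,\tau^n .
$$
\end{lemma}

\begin{proof}
Since $I_f$ is smooth, nonnegative and zero on the diagonal, $I_f(a:a+\tau)=O(\tau^2)$.
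Choose $s_0>0$ such that $\{S_0\geq s_0\}$ has positive probability.
On this event $f(1+\tau S_0)\geq f(1+\tau s_0)$ for both signs of $\tau$, because $f$ is convex and minimal at $1$.
Hence $f(1+s)=O(s^2)$.

The functions $X_\pm(z)\eqdef\int_0^\infty f_\pm(s)s^{-z-1}\dd s$ are thus holomorphic for $\Re z<2$.
Let $W_\pm(a,\tau)$ be the left side of Eq.~\ref{eq:parity} for $e=f$, which is defined and bounded for all $\tau>0$.
By Fubini's theorem,
\begin{equation}\label{eq:mellin}
\int_0^\infty W_\pm(a,\tau)\,\tau^{-z-1}\dd\tau=X_\pm(z)\,M_\pm(a,z),\qquad 1<\Re z<2 .
\end{equation}
By Eq.~\ref{eq:parity}, $W_\pm(a,\cdot)$ is smooth at $0$.
Subtracting its Taylor polynomials near $0$ continues the left side meromorphically to $\Re z>1$.
The only possible poles are simple poles at the integers, and the residue at $n$ is minus the $n$-th Taylor coefficient.

By Lemma~\ref{lem:zeros}, for each such $z$ there is a point $a$ with $M_\pm(a,z)\neq0$.
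So $X_\pm$ also extends meromorphically, with at most simple poles.
The extension depends only on $f$, and Eq.~\ref{eq:mellin} persists on every line.
For $n\geq2$, take the sign $\pm=(-1)^n$.
Then $M_\pm(a,n)=E_a[S_a^n]$, and $W_\pm(a,\tau)$ has the same $n$-th Taylor coefficient as $I_f(a:a+\tau)$.
The claim follows with $c_n\eqdef-\mathrm{Res}_{z=n}X_\pm$.
\end{proof}

\subsection{Recovering the generator from one mixture family}

Taylor coefficients cannot identify a generator that is not analytic.
For this purpose we use two classical theorems on convolutions:

\begin{itemize}
\item {\em Nyman's theorem}~\cite{Nyman,Dales}.
Consider a set of functions in $L^1(0,\infty)$ whose Laplace transforms have no common zero in $\Re\zeta\geq0$, and let $r_0$ be the infimum of their supports.
Then their right translates span a dense subspace of $L^1(r_0,\infty)$.

\item {\em Titchmarsh's theorem}~\cite{Titchmarsh,Hormander}.
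For two nonzero signed Radon measures on $\bbR$ with supports bounded below, the minimum of the support of their convolution is the sum of the minima of their supports.
\end{itemize}

\begin{lemma}[Identifiability of the generator]\label{lem:ident}
Let $e$ be continuous on $(0,\infty)$ with $e(1+s)=O(s^2)$.
If $I_e=0$ on $U\times U$, then $e=0$ on $R(U)$.
\end{lemma}

\begin{proof}
We first show that $e$ vanishes near $1$.
Take a compact segment of a line in $U$, with $v$ scaled so that $|S_a|\leq1$ along it, and fix a sign $\pm$.
The function $\chi(y)\eqdef\exp(3y/2)\,e_\pm(\exp(-y))$ is bounded.
Let $\pi_a$ be the image of $\eps_\pm(S_a)|S_a|^{3/2}m_a\dmu$ under $-\log|S_a|$.
It is a finite signed measure on $[0,\infty)$.
Eq.~\ref{eq:parity} with $\tau=\exp(-y)$ gives a number $y_0$ such that
$$
\int\chi(y+r)\,\dd\pi_a(r)=0\qquad\mbox{for all $y\geq y_0$ and all $a$ on the segment}.
$$
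This remains true when $\pi_a$ is convolved with $\exp(-r)1_{r>0}$.
The resulting $L^1$ functions have Laplace transforms $M_\pm(a,\frac32+\zeta)/(1+\zeta)$, which have no common zero in $\Re\zeta\geq0$ by Lemma~\ref{lem:zeros}.
By Nyman's theorem, $\chi(y)=0$ for all large $y$.
Using both signs, $e=0$ near $1$.

Let $u_-<1<u_+$ be the endpoints of the largest interval around $1$ on which $e$ vanishes (possibly $u_-=0$ or $u_+=\infty$).
Suppose that the essential range of some ratio $m_{\eta'}/m_\eta$ is not contained in $[u_-,u_+]$, and take the line with $v=\eta'-\eta$.
The essential range of $1+\tau S_a$ reaches $u_+$ and $u_-$ at the respective times
$$
\tau_+(a)=(u_+-1)(a-t_-),\qquad\tau_-(a)=(1-u_-)(t_+-a).
$$
The smaller time is less than $1$ at $a=0$.
The first is increasing in $a$ or infinite, and the second is strictly decreasing.
So we can choose $a$ near $0$ such that $\tau_+\neq\tau_-$ and $\min(\tau_+,\tau_-)<1-a$.

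Suppose that $\tau_+<\tau_-$.
For $0<\tau<\min(\tau_-,1-a)$ the negative scores do not contribute to $I_e(a:a+\tau)$, so
$$
E_a\left[e(1+\tau S_a)1_{S_a>0}\right]=0.
$$
As a function of $\log\tau$, the left side is the convolution of $y\mapsto e(1+\exp y)$ with the law of $-\log S_a$ on $\{S_a>0\}$.
Their supports begin at $\log(u_+-1)$ and $\log(a-t_-)$.
By Titchmarsh's theorem, the support of the convolution begins at $\log\tau_+$, a contradiction.
If $\tau_-<\tau_+$, then $u_->0$ because $t_+>1$.
The same argument then applies to the negative scores and to $y\mapsto e(1-\exp y)$, cut off between $\log(1-u_-)$ and $0$.
\end{proof}

\section{The $(h,f)$-divergences of Bregman form}\label{sec:class}

\subsection{Three examples}\label{sec:examples}

By Eq.~\ref{eq:NN}, the KL divergence has Bregman form of order $D$, with $\phi(\eta)=\eta$ and $\theta=\nabla F^*$.
Exchanging the arguments gives the reverse KL divergence.
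The third example exists only on special families.

\begin{definition}[Binary mixture family]
The family $\calM$ is {\em binary} when $k=2$ and the ratio $p_1/p_0\in[0,\infty]$ takes (a.e.) exactly two values other than $1$.
\end{definition}

In a binary family, the set $\{p_0\neq p_1\}$ has the same mass $\omega\in(0,1]$ under every $m_\eta$.
Write the masses of $\{p_1>p_0\}$ and $\{p_1<p_0\}$ as $\omega\sin^2\alpha(\eta)$ and $\omega\cos^2\alpha(\eta)$, with $\alpha(\eta)\in(0,\frac\pi2)$.
The conditional laws on these two sets do not depend on $\eta$.
Hence the squared Fisher-Rao distance and the squared Hellinger distance are
\begin{eqnarray*}
\Rao^2(\eta,\eta')\eqdef\Big(\int_\eta^{\eta'}\sqrt g\Big)^2&=&4\omega\,(\alpha(\eta)-\alpha(\eta'))^2,\\
\int(\sqrt{m_\eta}-\sqrt{m_{\eta'}})^2\dmu&=&2\omega\,\big(1-\cos(\alpha(\eta)-\alpha(\eta'))\big).
\end{eqnarray*}
So $\Rao^2$ is a Bregman divergence in the coordinate $\alpha$, and it is the $(h,f)$-divergence of the pair
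\begin{equation}\label{eq:exception}
h(t)=4\omega\arccos^2\Big(1-\frac t{2\omega}\Big),\qquad f(u)=(\sqrt u-1)^2 .
\end{equation}
This $h$ extends analytically across $0$, with $h'(0)=4$.
For $\omega=1$ we recognize the classical arcsine parameterization of the Bernoulli family.

In \S\ref{sec:smooth} and \S\ref{sec:ode}, we assume that $B=h(I_f)$ has Bregman form of order $D$ on $U$, and we show that there is no fourth example.

\subsection{Automatic smoothness}\label{sec:smooth}

\begin{lemma}[Smoothness of Bregman forms]\label{lem:smooth}
The maps in Eq.~\ref{eq:form} can be chosen $C^\infty$, with Jacobian matrices $J_\phi$ and $J_\theta$ both invertible at some point.
In particular, $I_f$ is $C^\infty$ on $U\times U$.
\end{lemma}

\begin{proof}
We first show that $\eta\mapsto\int I_f(\eta:\eta')\chi(\eta')\dd\eta'$ is smooth for every $\chi\in C_c^\infty(U)$.
Fix $\bar\eta\in U$ and $x\in\calX$, and let $m(\eta)\eqdef m_\eta(x)$, an affine function of $\eta$.
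The affine substitution
$$
\eta'=\xi+\frac{m(\xi)}{m(\bar\eta)}(\eta-\bar\eta)
$$
has determinant $m(\eta)/m(\bar\eta)$, and it gives $m(\eta')/m(\eta)=m(\xi)/m(\bar\eta)$.
Therefore
$$
\int m(\eta)f\Big(\frac{m(\eta')}{m(\eta)}\Big)\chi(\eta')\dd\eta'
=\frac{m(\eta)^2}{m(\bar\eta)}\int f\Big(\frac{m(\xi)}{m(\bar\eta)}\Big)\,\chi\Big(\xi+\frac{m(\xi)}{m(\bar\eta)}(\eta-\bar\eta)\Big)\dd\xi .
$$
On the right, $\eta$ no longer appears inside $f$.
For $\eta$ near $\bar\eta$, the variable $\xi=\eta'-(\eta-\bar\eta)m(\eta')/m(\eta)$ stays in a compact subset of $H^\circ$ independent of $x$.
Each derivative in $\eta$ is thus bounded uniformly in $x$, and we may integrate over $x$.

Now take a representation as in Eq.~\ref{eq:form} of the smallest possible order $d\leq D$.
The functions $1,\theta_1,\ldots,\theta_d$ are linearly independent, since otherwise one term could be absorbed by the others.
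Evaluating Eq.~\ref{eq:form} at $d+1$ suitable points $\eta'$ shows that $(A,\phi)$ is continuous.
Symmetrically, so is $(A^*,\theta)$.

The $d+1$ continuous functions $\eta'\mapsto\Psi'(B(\bar\eta:\eta'))\,(1,-\theta(\eta'))$ are linearly independent.
So there are $\chi_0,\ldots,\chi_d\in C_c^\infty(U)$ against which their integrals form an invertible matrix.
This matrix is the Jacobian at $(A(\bar\eta),\phi(\bar\eta))$ of the map
$$
\Theta(s,u)\eqdef\Big(\int\Psi\big(s+A^*(\eta')-\inner{u}{\theta(\eta')}\big)\chi_j(\eta')\dd\eta'\Big)_{0\leq j\leq d},
$$
which is defined and smooth near that point.
By the first paragraph, $\Theta(A(\eta),\phi(\eta))$ is smooth in $\eta$.
The inverse function theorem shows that $(A,\phi)$ is smooth near $\bar\eta$.
Exchanging the arguments, which replaces $f(u)$ by $uf(1/u)$, shows that $(A^*,\theta)$ is smooth.

Finally, since $B$ vanishes on the diagonal, we have for $\eta\neq\eta'$
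$$
\inner{\phi(\eta)-\phi(\eta')}{\theta(\eta)-\theta(\eta')}=B(\eta:\eta')+B(\eta':\eta)>0 .
$$
So $\phi$ and $\theta$ are injective.
By the constant rank theorem, a smooth injective map on $U$ has rank $D$ on a dense open set.
Hence $d=D$, and both Jacobians are invertible at some point.
\end{proof}

\subsection{A differential equation for the Fisher metric}\label{sec:ode}

We compare two expressions for the derivatives of $B$ on the diagonal.
The derivatives of orders two and three give Eguchi's metric and connections~\cite{Eguchi}.
The relation of order four used below is the vanishing of the cross-curvature of a Bregman divergence; see~\cite{WongYang}.
Let
\begin{equation}\label{eq:K}
K(\eta,\eta')\eqdef-\Big(\frac{\partial^2B(\eta:\eta')}{\partial\eta_i\,\partial\eta'_j}\Big)_{ij}=J_\phi(\eta)^\top J_\theta(\eta').
\end{equation}
By Lemma~\ref{lem:taylor}, $K(\eta,\eta)=2c_2h'(0)g(\eta)$.
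Since $c_2\geq0$, Lemma~\ref{lem:smooth} gives $c_2>0$.
After a trivial modification, we have $c_2=\frac12$ and
$$
\Psi(t)=t+\psi t^2+O(t^3).
$$
Then $J_\phi^\top J_\theta=g$ on the diagonal, so both Jacobians are invertible everywhere.
By Lemma~\ref{lem:taylor} and Eq.~\ref{eq:gamma}, there are constants $c$ and $c'$ such that
$$
B(\eta:\eta+v)=\frac12\nabla^2F^*[v^2]+\frac{1+c}6\nabla^3F^*[v^3]+\frac{c'}{24}\nabla^4F^*[v^4]-\frac\psi4\big(\nabla^2F^*[v^2]\big)^2+O(|v|^5),
$$
where the derivatives of $F^*$ are taken at $\eta$.

Restrict the matrices to a line $\eta+av$, and denote the derivative in $a$ by a dot.
Note that $\gamma=\inner v{gv}$, and let $Q\eqdef\gamma g+2(gv)(gv)^\top$.
Differentiating the expansion gives
$$
K(a,a+\tau)=g+c\tau\dot g+\tau^2\Big(\frac{c'-1-c}2\,\ddot g-\psi Q\Big)+O(\tau^3),
$$
with the right side evaluated at $a$.
Put $\kappa\eqdef1+2c-c'$ and $\sigma\eqdef c(1-c)$.
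On the diagonal $b=a$, the matrix $K(a,b)$ therefore satisfies
$$
\partial_aK=(1-c)\dot g,\qquad\partial_bK=c\dot g,\qquad\partial_a\partial_bK=\kappa\ddot g+2\psi Q .
$$
Comparing the first two identities with Eq.~\ref{eq:K}, we get
\begin{equation}\label{eq:transport}
\dot J_\phi=(1-c)J_\phi\,g^{-1}\dot g,\qquad\dot J_\theta=c\,J_\theta\,g^{-1}\dot g .
\end{equation}
The third identity then becomes
\begin{equation}\label{eq:matrix}
\kappa\ddot g+2\psi Q=\sigma\,\dot g\,g^{-1}\dot g .
\end{equation}

\begin{lemma}[The two KL cases]\label{lem:KL}
If $c=1$, then $B(\eta:\eta')=\KL(m_\eta:m_{\eta'})$.
If $c=0$, then $B(\eta:\eta')=\KL(m_{\eta'}:m_\eta)$.
\end{lemma}

\begin{proof}
If $c=1$, then $J_\phi$ is constant by Eq.~\ref{eq:transport}, so $K(\eta,\eta')=g(\eta')$.
By Eq.~\ref{eq:NN}, the KL divergence has the same mixed derivatives.
The difference of the two divergences is therefore a function of $\eta$ plus a function of $\eta'$.
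It vanishes with its gradient on the diagonal, so it is zero.
The case $c=0$ is symmetric.
\end{proof}

\begin{lemma}[The exceptional case]\label{lem:exception}
If $c\notin\{0,1\}$, then $\calM$ is binary and $B=\frac12\Rao^2$.
\end{lemma}

\begin{proof}
Here $\sigma\neq0$.
Fix $\eta\in U$, and let $v$ maximize the cubic form $\nabla^3F^*(\eta)[v^3]$ on the ellipsoid $\inner v{g(\eta)v}=1$.
We work on the line $\eta+av$, with $\Gamma\eqdef g^{-1}\dot g$ and $z\eqdef\Gamma v$.
By the Lagrange condition, $z(0)$ is a multiple of $v$.

{\em Step 1: $\kappa\neq0$.}
Otherwise, Eq.~\ref{eq:matrix} evaluated at $(v,v)$ gives $\inner z{gz}=6\psi\gamma^2/\sigma$.
By the Cauchy-Schwarz inequality, $\gamma'^2=\inner v{gz}^2\leq\gamma\inner z{gz}$, with equality at $a=0$.
So $P^2/\gamma$ has a local maximum at $0$.
This is impossible because $P/\sqrt\gamma$ is strictly increasing.

{\em Step 2: Reduction to one dimension.}
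By Eq.~\ref{eq:matrix},
$$
\dot z=\Big(\frac\sigma\kappa-1\Big)\Gamma z-\frac{6\psi}\kappa\gamma v .
$$
Write $z=\beta v+z_\perp$, with $z_\perp$ in a fixed complement of $\bbR v$.
Modulo $v$ we have $\Gamma z=\beta z_\perp+\Gamma z_\perp$.
So $z_\perp$ solves a homogeneous linear differential equation with $z_\perp(0)=0$, and it vanishes.
Pairing with $gv$ gives $\beta=P$, that is,
\begin{equation}\label{eq:eigen}
\dot gv=P\,gv .
\end{equation}
By Eq.~\ref{eq:transport}, the vectors $\gamma^{c-1}J_\phi v$ and $\gamma^{-c}J_\theta v$ are then constant along the line.
Hence
\begin{equation}\label{eq:rankone}
-\partial_a\partial_bB(a:b)=\gamma(a)^{1-c}\gamma(b)^c .
\end{equation}
Moreover, Eq.~\ref{eq:matrix} evaluated at $(v,v)$ reads $\kappa\gamma''+6\psi\gamma^2=\sigma P^2\gamma$, or
\begin{equation}\label{eq:scalar}
P'=\rho P^2+\lambda\gamma,\qquad\mbox{where}\quad\rho\eqdef\frac\sigma\kappa-1,\quad\lambda\eqdef-\frac{6\psi}\kappa .
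\end{equation}
Lemma~\ref{lem:fisher}(b) gives $\lambda\geq2$ and $\rho\geq1$.
(For a plain $f$-divergence we have $\psi=0$, so this is already a contradiction.)

{\em Step 3: The terms of orders five and six.}
In Appendix~\ref{sec:app}, we expand $I_f=\Psi(B)$ two orders further, using Eq.~\ref{eq:rankone} and Eq.~\ref{eq:scalar}.
We find that $(1-2c)(7\rho-1)=0$, so that $c=\frac12$, and then that $(1-\rho)(1-4\rho)=0$, so that $\rho=1$.
Thus $\sigma=\frac14$, $\kappa=\frac18$ and $\psi=-\lambda/48$.
By Lemma~\ref{lem:fisher}(b), $S_0$ takes exactly two nonzero values.

{\em Step 4: $D=1$.}
The entries
$$
g_{ij}(a)=\int\frac{(p_i-p_0)(p_j-p_0)}{m_\eta\,(1+aS_0)}\dmu
$$
are now rational functions of $a$.
By Eq.~\ref{eq:eigen}, the $g(a)$-orthogonal complement of $v$ does not depend on $a$.
Suppose that $D\geq2$, and let $N(a)$ be the block of $g(a)$ on this complement.
Eq.~\ref{eq:matrix} gives $\ddot N-2\dot NN^{-1}\dot N=\frac13\lambda\gamma N$.
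So $Z\eqdef N^{-1}$ satisfies $\ddot Z=-\frac13\lambda\gamma Z$, that is,
$$
(a-t_-)(a-t_+)\ddot Z=\tfrac23Z .
$$
A nonzero entry of $Z$ is a rational function.
If its degree at infinity is $n$, the equation forces $n(n-1)=\frac23$, which no integer satisfies.

Hence $D=1$.
The score is then a strictly monotone function of $p_1/p_0$ that vanishes at $1$, so $\calM$ is binary.
Eq.~\ref{eq:rankone} with $c=\frac12$ says that $B$ and $\frac12\Rao^2$ have the same mixed derivative, and we conclude as in Lemma~\ref{lem:KL}.
\end{proof}

\subsection{The classification}

\begin{theorem}[Bregman $(h,f)$-divergences of $w$-mixtures]\label{thm:main}
Let $\calM$ be any mixture family of order $D\geq1$, let $U\subset H^\circ$ be nonempty, open and convex, and let $B=h(I_f)$ be any $(h,f)$-divergence.
Then $B$ has Bregman form of order $D$ on $U$ if and only if one of the following holds on $U\times U$, for some constant $C>0$:
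\begin{enumerate}
\item[(i)] $B(\eta:\eta')=C\,\KL(m_\eta:m_{\eta'})$;
\item[(ii)] $B(\eta:\eta')=C\,\KL(m_{\eta'}:m_\eta)$;
\item[(iii)] $\calM$ is binary and $B=C\,\Rao^2$.
\end{enumerate}
If moreover $h$ is real-analytic, then up to trivial modifications the pair $(h(t),f(u))$ is $(t,-\log u)$ in case (i), $(t,u\log u)$ in case (ii), and the pair of Eq.~\ref{eq:exception} in case (iii), for all $t$ in the range of $I_f$ and all $u\in R(U)$.
\end{theorem}

\begin{proof}
Sufficiency was checked in \S\ref{sec:examples}, case (i) being the theorem of~\cite{NN}.
Necessity follows from Lemmas~\ref{lem:KL} and~\ref{lem:exception}.

Let $h$ be analytic, and keep the normalization of \S\ref{sec:ode}.
In the three cases we have $I_{f_0}=\Psi_0(B)$, where $(f_0(u),\Psi_0(t))$ is respectively
$$
(u-1-\log u,\ t),\qquad(u\log u-u+1,\ t),\qquad\Big(2(\sqrt u-1)^2,\ 4\omega\big(1-\cos\sqrt{t/(2\omega)}\big)\Big).
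$$
Each $\Psi_0$ is entire, and $I_{f-f_0}=(\Psi-\Psi_0)(B)$.
Suppose that $\Psi\neq\Psi_0$.
Their difference then has a zero of some finite order $n\geq2$ at $0$.
Along a line we have $B(a:a+\tau)=\frac12\gamma(a)\tau^2+O(\tau^3)$.
Comparing the coefficients of $\tau^{2n}$ by Lemma~\ref{lem:taylor}, we find that $\gamma^n$ is a constant multiple of $\gamma^{(2n-2)}$.
This contradicts Lemma~\ref{lem:fisher}(c).
So $\Psi=\Psi_0$ and $I_{f-f_0}=0$, and Lemma~\ref{lem:ident} gives $f=f_0$ on $R(U)$.
\end{proof}

Taking $h(t)=t$ excludes case (iii):

\begin{corollary}[Bregman $f$-divergences of $w$-mixtures]\label{cor:f}
An $f$-divergence has Bregman form of order $D$ on $U$ if and only if
$f(u)=-C\log u+C'(u-1)$ on $R(U)$, or $f(u)=Cu\log u+C'(u-1)$ on $R(U)$, for some $C>0$ and $C'\in\bbR$.
\end{corollary}

For $w$-GMMs, one of the ratios $p_i/p_j$ is unbounded.
Thus $R(H^\circ)=(0,\infty)$, and the corollary determines $f$ everywhere.

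\begin{corollary}[Divergences that are never Bregman]
None of the following has Bregman form of order $D$ on any nonempty open subset of a mixture family of order $D$:
the total variation, squared Hellinger, $\chi^2$, Jeffreys and Jensen-Shannon divergences, the $\alpha$-divergences other than the two KL divergences, the Bhattacharyya divergence, and the R\'enyi divergences of orders in $(0,1)\cup(1,\infty)$.
\end{corollary}

\begin{proof}
Near $1$, the generators of the listed $f$-divergences differ from those of Corollary~\ref{cor:f}.
For the Bhattacharyya and R\'enyi divergences, $h(t)$ is a multiple of $\log(1\pm t)$.
Its inverse is neither linear nor a rescaling of $1-\cos\sqrt t$.
\end{proof}

\subsection{Application: Aggregation of $w$-mixtures by a mean}

Nielsen and Nock~\cite[Theorem~2]{NN} deduce from Eq.~\ref{eq:NN} that the KL barycenter of several $w$-mixtures is the arithmetic mean of their weights.
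One may hope to compute other barycenters by a quasi-arithmetic mean, that is, by averaging in other coordinates.
Losses that are minimized by a mean are known to be Bregman divergences~\cite{Savage,BGW}.
We repeat the short argument in the form that Theorem~\ref{thm:main} requires.

\begin{corollary}[Barycenters given by quasi-arithmetic means]
Let $f$ be differentiable, and let $\phi$ be a bijection of $U$ onto an open convex subset of $\bbR^D$.
Suppose that $\phi^{-1}(\sum_i\lambda_i\phi(\eta^i))$ minimizes $\sum_i\lambda_iB(\eta^i:\cdot)$ for all finite sets of points $\eta^i\in U$ and all probability vectors $\lambda$.
Then $B$ is one of the divergences (i), (ii), (iii).
\end{corollary}

\begin{proof}
The convex function $f$ is $C^1$, and hence so is $B$.
Fix $\eta'$, and let $r\eqdef\phi(\eta')$ and $V(u)\eqdef\nabla_{\eta'}B(\phi^{-1}(u):\eta')$.
Then $\sum_i\lambda_iV(u_i)=0$ whenever $\sum_i\lambda_iu_i=r$.
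Take a simplex in $\phi(U)$ with $r$ in its interior, with vertices $u_j$ and barycentric coordinates $\beta_j$.
For $u\in\phi(U)$ and small $s\geq0$, the weights $s$ on $u$ and $\beta_j(r)-s\beta_j(u)$ on $u_j$ have mean $r$.
Therefore $V(u)=\sum_j\beta_j(u)V(u_j)$, so $V$ is affine.
Integrating in $\eta'$ from a fixed point $\bar\eta$, we see that $B(\eta:\eta')-B(\eta:\bar\eta)$ is affine in $\phi(\eta)$.
This is Eq.~\ref{eq:form}.
\end{proof}

\section{On the scope of the classification}\label{sec:limits}

\subsection{Three hypotheses that cannot be dropped}

\begin{itemize}
\item {\em The order $D$.}
On the categorical family, every $\alpha$-divergence has Bregman form of order $D+1$~\cite{Amari2009,Curved}.

\item {\em The condition $h'(0)>0$.}
For any two components, $\TV(m_\eta,m_{\eta'})^2=\TV(p_0,p_1)^2(\eta-\eta')^2$ is a Bregman divergence.
On the binary alphabet this example appears in~\cite{Jiao}.

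\item {\em The mixture structure.}
On the Gaussian location family, the Jeffreys and R\'enyi divergences are multiples of the squared Euclidean distance.
So Theorem~\ref{thm:main} fails for exponential families.
\end{itemize}

\subsection{Models on which the KL divergence has Bregman form}

We may also keep the KL divergence in Eq.~\ref{eq:NN} and vary the model.
This question needs only linear algebra.

\begin{proposition}[Models with a KL divergence of Bregman form]
Let $\calP$ be a set of densities with finite pairwise KL divergences, and let $p_*\in\calP$.
The KL divergence has Bregman form of order $D$ on $\calP$ if and only if there is a statistic $T:\calX\to\bbR^D$, integrable under all members of $\calP$, such that every $p\in\calP$ can be written as
$$
p=p_*\exp(\inner{\vartheta_p}{T}+z_p),
$$
where $\vartheta_p\in\bbR^D$ and the function $z_p$ has the same finite expectation under all members of $\calP$.
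\end{proposition}

\begin{proof}
The function $L_p\eqdef\log(p/p_*)=\log(q/p_*)-\log(q/p)$ is integrable under each $q\in\calP$, and $\KL(q:p)=\KL(q:p_*)-E_q[L_p]$.
This gives sufficiency.
Conversely, Eq.~\ref{eq:form} gives
$$
E_q[L_p]-E_{p_*}[L_p]=\inner{\phi(q)-\phi(p_*)}{\theta(p)-\theta(p_*)}.
$$
Choose $q_1,\ldots,q_D\in\calP$ such that each $\theta(p)-\theta(p_*)$ is a combination $\sum_j\vartheta_{p,j}(\theta(q_j)-\theta(p_*))$, and let $T_j\eqdef L_{q_j}$.
Then the expectation of $z_p\eqdef L_p-\inner{\vartheta_p}T$ under $q$ does not depend on $q$.
\end{proof}

Exponential families are the case where each $z_p$ is constant, and mixture families qualify by Eq.~\ref{eq:NN}.
Another familiar case is logistic regression with a covariate of fixed law, where $z_p$ is a function of the covariate.

\section{Summary and conclusion}

We turned the KL-Bregman identity of~\cite{NN} into an equivalence.
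On any one mixture family and in any coordinates, an $(h,f)$-divergence is a Bregman divergence exactly when it is a multiple of the KL divergence, of the reverse KL divergence, or of the squared Fisher-Rao distance of a binary family.
The reason is that the Fisher information of a line of mixtures is singular at both ends, which leaves almost no solutions to the differential equation imposed by a Bregman form.
For differentiable $f$, it follows that no other $(h,f)$-divergence has its barycenters given by a quasi-arithmetic mean.
We have not classified the Bregman forms of order greater than $D$, nor the transforms with $h'(0)=0$.

\appendix

\section{The terms of orders five and six}\label{sec:app}

We carry out Step~3 in the proof of Lemma~\ref{lem:exception}.
Recall that $\sigma\neq0$, $\lambda\geq2$ and $\rho\geq1$.
Put $y\eqdef\lambda\gamma$ and $\delta\eqdef1-2c$.
By Eq.~\ref{eq:scalar},
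$$
P'=\rho P^2+y,\qquad y'=Py,\qquad\psi\gamma=-\frac{\sigma y}{6(1+\rho)}.
$$
Repeated differentiation gives
\begin{eqnarray*}
P''&=&2\rho^2P^3+(2\rho+1)Py,\\
P'''&=&6\rho^3P^4+(8\rho^2+3\rho+1)P^2y+(2\rho+1)y^2,\\
\gamma'''/\gamma&=&(1+\rho)(1+2\rho)P^3+(2\rho+4)Py,\\
\gamma''''/\gamma&=&(1+\rho)(1+2\rho)(1+3\rho)P^4+(8\rho^2+17\rho+11)P^2y+(2\rho+4)y^2.
\end{eqnarray*}
Since $P/\sqrt y$ is strictly increasing, the functions $P^3,Py$ are linearly independent on any interval, and so are $P^4,P^2y,y^2$.

We use the variables $\tau\eqdef b-a$ and $x\eqdef(1-c)a+cb$, in which
$$
L\eqdef-\partial_a\partial_b=\partial_\tau^2-\delta\,\partial_\tau\partial_x-\sigma\,\partial_x^2 .
$$
From now on, $\gamma$, $P$ and $y$ are evaluated at $x$.
By Lemma~\ref{lem:taylor} and Eq.~\ref{eq:gamma}, the coefficient of $\tau^{n+2}$ in $I_f$ at fixed $a$ is a constant multiple of $\gamma^{(n)}(a)$.
Substituting $a=x-c\tau$ and applying $L$, we obtain:
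\begin{equation}\label{eq:linear}
\mbox{the coefficient of $\tau^n$ in $LI_f$ is a constant multiple of $\gamma^{(n)}$.}
\end{equation}
On the other hand, with $\psi_3\eqdef\Psi'''(0)/6$,
$$
LI_f=LB+\psi L(B^2)+\psi_3L(B^3)+O(\tau^6).
$$
We expand the logarithm of Eq.~\ref{eq:rankone} at $x$, with $a=x-c\tau$ and $b=x+(1-c)\tau$, and exponentiate:
\begin{equation}\label{eq:LB}
\frac{LB}\gamma=1+\frac{\sigma P'}2\tau^2+\frac{\sigma\delta P''}6\tau^3+\frac{\sigma(1-3\sigma)P'''+3\sigma^2P'^2}{24}\tau^4+O(\tau^5).
\end{equation}

\paragraph{Order five.}
Since $B=O(\tau^2)$, the coefficients of $\tau^0$ and $\tau^1$ in Eq.~\ref{eq:LB} give
$B=\frac12\gamma\tau^2+\frac16\delta\gamma P\tau^3+O(\tau^4)$.
Hence
$$
B^2=\frac{\gamma^2}4\tau^4+\frac{\delta\gamma^2P}6\tau^5+O(\tau^6),\qquad
L(B^2)=3\gamma^2\tau^2+\frac43\delta\gamma^2P\tau^3+O(\tau^4).
$$
The coefficient of $\tau^3$ in $LI_f$, multiplied by $6/(\sigma\gamma)$, is therefore
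$$
\delta\left(2\rho^2P^3+\Big(2\rho+1-\frac4{3(1+\rho)}\Big)Py\right).
$$
By (\ref{eq:linear}), it is proportional to $\gamma'''/\gamma$.
So the determinant of the coefficients vanishes:
$$
0=\delta\left(\Big(2\rho+1-\frac4{3(1+\rho)}\Big)(1+\rho)(1+2\rho)-2\rho^2(2\rho+4)\right)=\frac{\delta(7\rho-1)}3 .
$$
As $\rho\geq1$, we get $\delta=0$, that is, $c=\frac12$ and $\sigma=\frac14$.

\paragraph{Order six.}
Now $L=\partial_\tau^2-\frac14\partial_x^2$, and the coefficient of $\tau^2$ in Eq.~\ref{eq:LB} gives
$$
B=\frac\gamma2\tau^2+\frac{\gamma(P^2+2P')}{96}\tau^4+O(\tau^5).
$$
The coefficient of $\tau^4$ in $L(B^2)$ is thus
$$
\frac{30}{96}\gamma^2(P^2+2P')-\frac{(\gamma^2)''}{16}=\frac{\gamma^2(P^2+8P')}{16},
$$
while in $L(B^3)$ it is a constant multiple of $\gamma^3$.
Up to a constant multiple of $y^2$, the coefficient of $\tau^4$ in $LI_f$, multiplied by $384/\gamma$, is
$$
P'''+3P'^2-\frac{y(P^2+8P')}{1+\rho}\ \equiv\ 3\rho^2(1+2\rho)P^4+\frac{\rho(2+\rho)(1+8\rho)}{1+\rho}P^2y .
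$$
By (\ref{eq:linear}), these two coefficients are proportional to those of $P^4$ and $P^2y$ in $\gamma''''/\gamma$.
Dividing the determinant by $\rho(1+2\rho)$, we get
$$
0=(2+\rho)(1+8\rho)(1+3\rho)-3\rho(8\rho^2+17\rho+11)=2(1-\rho)(1-4\rho).
$$
As $\rho\geq1$, we conclude that $\rho=1$.

\end{document}
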